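# Local Unitary Equivalence of Graph States Is in NC²

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two graph states on the same labelled qubits have the same entanglement when a tensor product of single-qubit unitaries maps one to the other. Deciding this *local unitary equivalence* was only recently shown to take polynomial time. For the special case of local Clifford operators, which corresponds to local complementation of graphs, Concha-Vega gave an $\mathsf{NC}^2$ algorithm.

We prove that the general problem is in $\mathsf{NC}^2$. We also determine the complexity of both problems up to logspace many-one reductions. Local unitary equivalence is equivalent to the solvability of linear congruences modulo a power of two written in unary. Equivalence under local complementation is $\oplus\mathsf L$-complete.

Finally, we show that in the worst case $\Theta(\log n)$ levels of generalised local complementation are needed to capture local unitary equivalence on $n$ vertices.

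## 1 Introduction

Local complementation at a vertex of a graph toggles every adjacency between two of its neighbours. Graphs connected by such steps are called *locally equivalent*. Concha-Vega [9] asked whether the operation is inherently sequential and found that the answer has two sides. Evaluating a given sequence of steps is $\mathsf P$-complete, but deciding local equivalence is in $\mathsf{NC}^2$.

Much of the interest in the operation comes from quantum information. A graph $G$ defines a *graph state* $|G\rangle$, and local complementation describes the action of single-qubit Clifford operators on these states [23]. Entanglement, however, is preserved by all single-qubit unitaries, and these relate strictly more pairs of graph states [14]. We call two graphs *LU-equivalent* if their states are related in this wider sense. This article decides on which side of Concha-Vega's divide LU-equivalence lies.

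The first contribution is a deterministic $\mathsf{NC}^2$ algorithm for LU-equivalence (Theorem 10). It reduces the problem to one system of linear congruences, whose coefficients come from a closed formula. The bound extends to qubit stabilizer codes (Corollary 16).

The second contribution is a converse. Every system of congruences modulo a power of two written in unary can be encoded in a pair of graphs, so the two problems are logspace equivalent (Theorem 13). Local equivalence corresponds in the same way to the modulus $2$ and is $\oplus\mathsf L$-complete (Theorem 14). The computational difference between the two equivalences is therefore exactly the difference between linear algebra modulo $2$ and modulo $2^{O(\log n)}$.

### 1.1 Previous work

Bouchet [4] recognised locally equivalent graphs in $O(n^4)$ time, and [9] parallelises his method. Gross and Van den Nest [11] reduced the comparison of the two equivalences to diagonal unitaries. Ji, Chen, Wei and Ying [14] then separated them on 27 qubits.

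Burchardt, de Jong and Vandré [6] expressed LU-equivalence by possibly exponentially many congruences. Claudet and Perdrix characterised it by a strict hierarchy of generalised local complementations [7]. They showed that $O(\log n)$ levels suffice and obtained a quasi-polynomial algorithm [8]. Corollary 15 shows that this number of levels is optimal up to a constant factor. Zhang [24] gave a polynomial-time algorithm, and Wang [25] improved its running time to $\tilde O(n^4)$ and extended it to stabilizer codes.

These polynomial-time algorithms have two adaptive stages. They first cover the graph by minimal local sets, using a sequential search. They then compress the constraints by repeated rounds of modular elimination. We replace the first stage by a fixed family of independent tests (Section 3.1) and the second by an explicit spanning set (Section 3.3).

A third obstacle is the system of congruences itself. For small moduli, McKenzie and Cook [16] placed this problem in $\mathsf{NC}^3$, and Arvind and Vijayaraghavan [1] placed it in randomised $\mathsf{NC}^2$. Section 3.5 gives a deterministic $\mathsf{NC}^2$ test. Other borrowed ideas are credited where they are used.

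## 2 Preliminaries

Graphs are simple and have vertex set $V=\{1,\dots,n\}$. Vertices are labelled, and no equivalence permutes them.

Binary vectors are also regarded as $0/1$ vectors in $\mathbb Z^V$. We write $cc'$ for the coordinatewise product, $\langle\cdot,\cdot\rangle$ for the real inner product, and $c\cdot c'$ for the inner product modulo $2$. The sum modulo $2$ satisfies
$$c\oplus c'=c+c'-2cc'.\tag{1}$$
For real numbers, $\alpha\equiv\beta\pmod m$ means $\alpha-\beta\in m\mathbb Z$.

### 2.1 Stabilizer States

A *label* is a vector $\xi=(x(\xi)\mid z(\xi))\in\mathbb F_2^V\times\mathbb F_2^V$, with component $\xi_v\in\mathbb F_2^2$ at $v$. It names the Pauli operator $\sigma_\xi=\bigotimes_v\sigma_{\xi_v}$, where $\sigma_{00}=I$, $\sigma_{10}=X$, $\sigma_{01}=Z$ and $\sigma_{11}=Y$. Two Pauli operators commute exactly when
$$[\xi,\eta]=x(\xi)\cdot z(\eta)+z(\xi)\cdot x(\eta)$$
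vanishes, and otherwise they anticommute. A *Lagrangian* is a space of labels equal to its orthogonal complement for this form. For $A\subseteq V$, let $L(A)$ consist of the labels in $L$ that vanish outside $A$, and put $L(A)_v=\{\xi_v:\xi\in L(A)\}$.

We use the following standard facts [10, 23].

* A *stabilizer state* $\psi$ is a common eigenvector of the operators $\sigma_\xi$ with $\xi$ in a Lagrangian $L$. The state determines $L$, and $L$ determines the state up to a Pauli operator and a phase.
* The reduced state of $\psi$ on $A$ is $\rho_A=2^{-|A|}\sum_{\xi\in L(A)}\pm\sigma_{\xi|_A}$. The support of $\psi$ in the computational basis is a coset of $x(L)$.
* A single-qubit *Clifford* operator permutes $X,Y,Z$ up to sign under conjugation. It acts on $\mathbb F_2^2$ by an invertible matrix, and all six such matrices occur.

The graph state is $|G\rangle\propto\sum_{x\in\{0,1\}^V}(-1)^{e_G(x)}|x\rangle$, where $e_G(x)=\sum_{uv\in E(G)}x_ux_v$. Its Lagrangian $L_G$ has a *standard basis*, whose $i$-th label is $X$ at $i$ and $Z$ at the neighbours of $i$. Hence $\dim L_G(A)$ equals $|A|$ minus the binary rank of the adjacency matrix between $A$ and $V\setminus A$.

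Graphs $G,H$ are LU-equivalent if $U|G\rangle\propto|H\rangle$ for some *local unitary* $U=\bigotimes_vU_v$. For $\ell\ge1$, they are *$\mathrm{LC}_\ell$-equivalent* if each $U_v$ can be taken in the group generated by the Hadamard gate and $\operatorname{diag}(1,e^{i\pi/2^\ell})$. This is level $\ell$ of the hierarchy in [7]. Level $1$ is local Clifford equivalence, which coincides with local equivalence of graphs [23].

### 2.2 The Classes $\mathsf{NC}^2$ and $\oplus\mathsf L$

The class $\mathsf{NC}^2$ is defined by logspace-uniform circuits of bounded fan-in, polynomial size and depth $O(\log^2n)$. A predicate is in $\oplus\mathsf L$ if it is the parity of the number of source-to-sink paths in a logspace-computable acyclic digraph. One has $\mathsf{LOGSPACE}\subseteq\oplus\mathsf L\subseteq\mathsf{NC}^2$. All reductions are logspace many-one reductions. We need four known results.

* Solvability of linear systems over $\mathbb F_2$ is $\oplus\mathsf L$-complete [5].
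* A predicate computed in logspace with a $\oplus\mathsf L$ oracle is in $\oplus\mathsf L$ [12].
* Connected components [20] and products of lists of binary integers [13] are computable in logspace.
* Determinants over $\mathbb Z[t]$, with polynomials given by their lists of coefficients, are computable in $\mathsf{NC}^2$ [3].

### 2.3 Problems of Interest

> **Local Equivalence Problem** ($\mathcal{LEP}$)
> **Input:** Graphs $G,H$ on $V$.
> **Question:** Are they locally equivalent?

> **Local Unitary Problem** ($\mathcal{LUP}$)
> **Input:** Graphs $G,H$ on $V$.
> **Question:** Are they LU-equivalent?

> **Dyadic Congruence Problem** ($\mathcal{DCP}$)
> **Input:** An integer matrix $E$, an integer vector $b$, and a modulus $M=2^r\ge2$ written in unary.
> **Question:** Does $Ez\equiv b\pmod M$ have an integer solution?

## 3 $\mathcal{LUP}$ is in $\mathsf{NC}^2$

A set $A$ is a union of components of a graph exactly when $\rho_A$ is pure. Thus LU-equivalent graphs have the same partition into components, and both equivalences can be tested componentwise. On a given set of at most two vertices there is only one connected graph. In Sections 3.1–3.3 we therefore assume that $G$ and $H$ are connected and that $n\ge3$.

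### 3.1 Finding the Axes

Reduced states on minimal supports have long been used to constrain local unitaries [19, 11, 7]. We show that minimality is unnecessary.

Let $\psi,\psi'$ be stabilizer states with Lagrangians $L,L'$, and let $U$ be a local unitary with $U\psi\propto\psi'$. For $B\subseteq A\subseteq V$, consider the space of operators on $B$ given by
$$\mathcal O(B,A)=\{\operatorname{tr}_{A\setminus B}(\rho_A(I_B\otimes N)) : N\text{ an operator on }A\setminus B\}.$$
Define $\mathcal O'(B,A)$ likewise for $\psi'$. Conjugation by $\bigotimes_{v\in B}U_v$ maps $\mathcal O(B,A)$ onto $\mathcal O'(B,A)$.

If $L(B)=0$, distinct labels of $L(A)$ have distinct restrictions to $A\setminus B$. Orthogonality of Pauli operators then gives
$$\mathcal O(B,A)=\operatorname{span}\{\sigma_{\xi|_B}:\xi\in L(A)\}.\tag{2}$$
The condition $L(B)=0$ says that $\rho_B$ is maximally mixed, so it implies $L'(B)=0$.

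**Lemma 1.** *Let $v\in A$ and $L(\{v\})=0$. Then $L(A)_v$ and $L'(A)_v$ have the same dimension. If this dimension is one, with generators $p$ and $p'$, then $U_v\sigma_pU_v^\dagger=\pm\sigma_{p'}$.*

*Proof.* Apply (2) with $B=\{v\}$ to both states. The only traceless Hermitian unitaries in $\operatorname{span}\{I,\sigma_{p'}\}$ are $\pm\sigma_{p'}$. ∎

The *test sets* of a vertex $v$ are the pairs $\{v,w\}$ and the sets $\{v\}\cup\{1,\dots,j\}$ for $0\le j\le n$. Call $v$ *pinned* if $\dim L_G(A)_v=1$ for one of its test sets $A$. Let $A_v$ be the first such set, and let $P$ be the set of pinned vertices.

**Lemma 2.** *If $U$ is a local unitary with $U|G\rangle\propto|H\rangle$ and $v\notin P$, then $U_v$ is Clifford.*

*Proof.* By connectivity, $L_G(\{v\})_v=0$ and $L_G(V)_v=\mathbb F_2^2$. Along the chain of test sets the dimension is never one. So there are a test set $A$ and a vertex $w\in A\setminus\{v\}$ with
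$$L_G(A\setminus\{w\})_v=0,\qquad L_G(A)_v=\mathbb F_2^2.$$
On $L_G(A)$, the component $\xi_v$ is therefore a surjective linear function of $\xi_w$. This function must be a bijection of $\mathbb F_2^2$. Write $\xi_w=\beta(\xi_v)$.

Next, $L_G(\{v,w\})=0$. Indeed, this space has dimension at most one, because $G$ is connected and $n\ge3$. A nonzero element would be nonzero at $v$, since $L_G(\{w\})=0$, and would pin $v$. By (2),
$$\mathcal O(\{v,w\},A)=\operatorname{span}\{\sigma_a\otimes\sigma_{\beta(a)}:a\in\mathbb F_2^2\}.$$

Lemma 1 gives $L_H(A)_v=\mathbb F_2^2$. Thus for each $b\in\mathbb F_2^2$, some $\sigma_b\otimes\sigma_{b'}$ belongs to $\mathcal O'(\{v,w\},A)$, and
$$U_v^\dagger\sigma_bU_v\otimes U_w^\dagger\sigma_{b'}U_w=\sum_a c_a\,\sigma_a\otimes\sigma_{\beta(a)}$$
for some scalars $c_a$. The tensor rank of the right side is the number of nonzero $c_a$, so exactly one is nonzero. Hence $U_v^\dagger\sigma_bU_v$ is a Pauli operator up to sign. ∎

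### 3.2 Congruences for the Angles

If $\dim L_H(A_v)_v\ne1$ for some $v\in P$, the graphs are not LU-equivalent. Otherwise, apply Clifford operators at the pinned vertices of both states, so that the generators of $L_G(A_v)_v$ and $L_H(A_v)_v$ become the label of $Z$.

Call the resulting states $\psi,\psi'$ and their Lagrangians $L,L'$. Let $\xi^1,\dots,\xi^n$ and $\eta^1,\dots,\eta^n$ be the images of the standard bases, and put
$$C=x(L),\qquad g_i=x(\xi^i),\qquad u_j=x(\eta^j).$$
After applying a Pauli operator, we may assume that $\psi$ has support $C$. For $\varphi\in\mathbb R^V$, let $D(\varphi)=\bigotimes_v\operatorname{diag}(1,e^{i\pi\varphi_v/2})$.

**Lemma 3.** *The state $D(\varphi)\psi$ is an eigenvector of $\sigma_\eta$ if and only if*
$$\langle\varphi,\,x(\eta)x(\xi)\rangle\equiv[\eta,\xi]\pmod 2\qquad\text{for all }\xi\in L.$$

*Proof.* Write $\eta=(x\mid z)$. Either condition implies $x\in C$. For the first, translation by $x$ must preserve the support $C$. For the second, use the labels $(0\mid z')$ with $z'\in C^\perp$, which lie in $L^\perp=L$.

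We may therefore choose $\xi^0=(x\mid z^0)\in L$. By (1),
$$D(\varphi)^\dagger X^xZ^zD(\varphi)|c\rangle=e^{-i\pi\langle\varphi,x\rangle/2}\;e^{i\pi(\langle\varphi,xc\rangle+(z\oplus z^0)\cdot c)}\;X^xZ^{z^0}|c\rangle .$$
The state $\psi$ is an eigenvector of $X^xZ^{z^0}$. So it is an eigenvector of the operator on the left exactly when the second exponential is constant on $C$. That exponential equals $1$ at $c=0$. Finally, if $\xi\in L$ and $x(\xi)=c$, then $(z\oplus z^0)\cdot c=[\eta+\xi^0,\xi]=[\eta,\xi]$. ∎

The unknowns will be a vector $\varphi\in\mathbb R^V$ that vanishes outside $P$, and arbitrary binary $2\times2$ matrices $Q_v$ for $v\notin P$. Put $Q_v=I$ for $v\in P$, and let $Q$ act on labels by $(Q\eta)_v=Q_v\eta_v$. The determinant argument in the next proof is that of Zhang [24, Lemma 4.1], who credits a precursor to Bahramgiri and Beigi.

**Lemma 4.** *Suppose $P\neq\emptyset$. Then $G$ and $H$ are LU-equivalent if and only if some such pair $(\varphi,Q)$ satisfies*
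$$\langle\varphi,\,u_jx(\xi)\rangle\equiv[Q\eta^j,\xi]\pmod2\qquad\text{for all }j\in V,\ \xi\in L.\tag{3}$$
*For any solution, $D(\varphi)\psi$ is a stabilizer state.*

*Proof.* Since $x(Q\eta^j)$ agrees with $u_j$ on $P$, Lemma 3 shows that (3) holds exactly when $D(\varphi)\psi$ is a common eigenvector of the operators $\sigma_{Q\eta^j}$.

Suppose $U\psi\propto\psi'$. By Lemmas 1 and 2, $U_v$ is diagonal or antidiagonal on $P$ and Clifford elsewhere. Thus $U\propto X^eKD(\varphi)$, where $e$ and $\varphi$ vanish outside $P$, and $K$ is a local Clifford operator acting outside $P$. Then $D(\varphi)\psi$ has Lagrangian $QL'$, where $Q$ is the action of $K^{-1}$. This gives (3).

Conversely, suppose (3) holds. Pauli operators with a common eigenvector commute. For every edge $ij$ of $H$, this gives
$$0=[Q\eta^i,Q\eta^j]=\sum_v\det Q_v\,[\eta^i_v,\eta^j_v]=\det Q_i+\det Q_j .$$
As $H$ is connected and $P\neq\emptyset$, all $Q_v$ are invertible. So $D(\varphi)\psi$ is a stabilizer state with Lagrangian $QL'$, and a local Clifford operator maps it to $\psi'$. ∎

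Apply the same argument directly to the standard bases, with $\varphi=0$ and all $Q_v$ unknown. It shows that $G,H$ are locally equivalent exactly when the equations $[Q\eta^j,\xi^i]=0$ have a solution with $Q_1$ invertible. The six choices of $Q_1$ give six linear systems over $\mathbb F_2$. Hence
$$\mathcal{LEP}\in\oplus\mathsf L.\tag{4}$$
By Lemma 2, this also decides LU-equivalence when $P=\emptyset$. For the rest of Sections 3.2 and 3.3, assume $P\ne\emptyset$.

Let $\Gamma\subseteq\mathbb Z^V$ be the integer span of the $0/1$ vectors in $C$. By (1),
$$2c\,\Gamma\subseteq\Gamma\quad\text{and}\quad 2(1-c)\,\Gamma\subseteq\Gamma\qquad\text{for all }c\in C.\tag{5}$$
Put $d=\lfloor\log_2n\rfloor$. The next lemma is a version of the logarithmic bound of [8].

**Lemma 5.** *If (3) has a solution, it has one with $2^d\varphi\in\mathbb Z^V$.*

*Proof.* For a solution, $D(\varphi)\psi$ is a stabilizer state with support $C$. Every $c\in C$ is therefore $x(\eta)$ for some $\eta$ in its Lagrangian. Lemma 3 with $x(\eta)=x(\xi)=c$ gives $\langle\varphi,c\rangle\in\mathbb Z$. Thus $\langle\varphi,\Gamma\rangle\subseteq\mathbb Z$.

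If a coordinate vanishes on $C$, set its angle to zero. In each class of coordinates of $P$ that agree on $C$, move the total angle to one member. Neither change affects $D(\varphi)\psi$, so (3) still holds. The coordinates with nonzero angle are now nonzero and pairwise distinct as functions on $C$.

Suppose that $N=\{v:2^d\varphi_v\notin\mathbb Z\}$ is nonempty. Choose $c_0\in C$ whose support meets $N$, and keep the vertices of $N$ in that support. While at least two vertices remain, choose $c\in C$ that is not constant on them, and keep the smaller of the two parts it defines. One vertex remains after at most $d$ steps.

We obtain a product $p$ of $c_0$ and at most $d$ factors of the form $c$ or $1-c$, whose support meets $N$ exactly once. By (5), $2^dp\in\Gamma$. So $\sum_v2^d\varphi_vp_v$ is an integer, although exactly one of its terms is not. This is a contradiction. ∎

### 3.3 An Explicit Spanning Set

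System (3) has exponentially many congruences. To reduce their number, consider the subring $R\subseteq\mathbb Z^V$ generated by $1,2g_1,\dots,2g_n$. Zhang [24] showed that closure under such doubled vectors generates the constraints, and computed the closure iteratively. We give a formula for a spanning set of $R/2R$.

The next proof follows a classical pattern for showing that indefinite sums are independent [15]. Related arguments with derivations have recently been used to construct hitting sets [2]. Because we work in characteristic two, we use the substitution $t\mapsto qt$ in place of a derivation.

**Lemma 6.** *Let $\mathcal A$ be a commutative $\mathbb F_2$-algebra of dimension at most $n$, generated by $1$ and nilpotent elements $y_1,\dots,y_n$. Over the rational function field $\mathbb K=\mathbb F_2(q,t)$, put*
$$a(t)=1+\sum_{i=1}^n\frac{y_i}{(1+t)^i},\qquad b_j=\prod_{l=0}^{j-1}a(q^lt).$$
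*Then $b_0,\dots,b_{n-1}$ span $\mathcal A\otimes\mathbb K$ over $\mathbb K$.*

*Proof.* Let $\tau$ be the automorphism $t\mapsto qt$, fixing $q$ and $\mathcal A$. The map $\Phi(x)=a(t)\tau(x)$ is $\tau$-semilinear and sends $b_j$ to $b_{j+1}$. Some $b_j$ with $j\le n$ lies in the span of its predecessors, and that span is then $\Phi$-invariant. Hence the span $\mathcal B$ of $b_0,\dots,b_{n-1}$ satisfies $\Phi(\mathcal B)\subseteq\mathcal B$. Suppose that $\mathcal B$ is a proper subspace.

*An invariant functional.* The ideal $\mathfrak m=(y_1,\dots,y_n)$ is nilpotent. So $\mathcal A$ has a basis $e_1,e_2,\dots$ with $\mathfrak m e_l\subseteq\operatorname{span}(e_1,\dots,e_{l-1})$ for each $l$.

Among the nonzero $\mathbb K$-linear functionals vanishing on $\mathcal B$, choose $\lambda$ so that the first index $k$ with $\lambda(e_k)\ne0$ is as large as possible. Scale it so that $\lambda(e_k)=1$. The functional $\tau^{-1}\circ\lambda\circ\Phi$ is $\mathbb K$-linear, vanishes on $\mathcal B$, and agrees with $\lambda$ on $e_1,\dots,e_k$. By maximality of $k$, the difference of the two functionals is zero. Therefore
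$$\tau(\lambda(x))-\lambda(x)=\sum_{i=1}^n\frac{\lambda(y_ix)}{(1+t)^i}\qquad\text{for all }x\in\mathcal A.\tag{6}$$

*Counting poles.* We have $\lambda(1)=\lambda(b_0)=0$ and $\mathcal A=\mathbb F_2\cdot1+\mathfrak m$. So there is a largest $s\ge1$ with $\lambda(\mathfrak m^s)\ne0$. For $x\in\mathfrak m^s$, equation (6) says that $\lambda(x)$ is fixed by $\tau$, and so lies in $\mathbb F_2(q)$.

Now take $x\in\mathfrak m^{s-1}$, where $\mathfrak m^0=\mathcal A$. The numerators in (6) do not depend on $t$. Unless they all vanish, the right side has exactly one pole, at $t=1$.

This is impossible for a function of the form $f(qt)-f(t)$. If $f$ has no pole among the points $q^l$, $l\in\mathbb Z$, then neither does the difference. Otherwise, let $l_0$ and $l_1$ be the least and greatest exponents of such poles. The difference then has poles at both $q^{l_0-1}$ and $q^{l_1}$.

Hence $\lambda(y_ix)=0$ for all $i$ and all $x\in\mathfrak m^{s-1}$. These products span $\mathfrak m^s$, which contradicts the choice of $s$. ∎

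Let $\mathcal S\subseteq R$ be the set of all coefficients of the polynomials
$$B_j(q,t)=\prod_{l=0}^{j-1}\Big((1+q^lt)^n+\sum_{i=1}^n2g_i\,(1+q^lt)^{n-i}\Big)\in R[q,t],\qquad 0\le j<n.\tag{7}$$

**Lemma 7.** *The set $\mathcal S$ spans $R/2R$ and is computable from $g_1,\dots,g_n$ in logspace.*

*Proof.* The additive group of $R$ is free of rank at most $n$, so $\mathcal A=R/2R$ has dimension at most $n$. The classes $y_i$ of $2g_i$ have square zero, because $(2g_i)^2=2(2g_i)$. The image of $B_j$ in $\mathcal A\otimes\mathbb K$ is a nonzero scalar multiple of $b_j$. If all its coefficients, for all $j$, lay in one proper subspace of $\mathcal A$, then the $b_j$ would not span. This would contradict Lemma 6.

Each coordinate of $B_j$ is a product of fewer than $n$ integer polynomials. It has degree at most $n^2$ in $t$ and at most $n^3$ in $q$. Its coefficients are nonnegative and smaller than $2^s$, where $s=n(n+2)$. Substitute $t=2^s$ and $q=2^{s(n^2+1)}$, multiply the resulting integers, and read the coefficients from the binary expansion. ∎

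**Lemma 8.** *Let $M=2^{d+1}$ and $\varphi=2^{-d}f$, where $f\in\mathbb Z^V$ vanishes outside $P$. Then (3) is equivalent to*
$$\begin{aligned}\langle f,u_jg_i\rangle&\equiv2^d\,[Q\eta^j,\xi^i]&&\pmod M&&\text{for all }i,j\in V,\\ 2\langle f,u_jg_ig_k\gamma\rangle&\equiv0&&\pmod M&&\text{for all }i,j,k\in V,\ \gamma\in\mathcal S.\end{aligned}\tag{8}$$

*Proof.* Put $F_j(\xi)=\langle f,u_jx(\xi)\rangle-2^d[Q\eta^j,\xi]\in\mathbb Z/M\mathbb Z$. System (3) says that every $F_j$ vanishes on $L$. By (1),
$$F_j(\xi+\xi^i)=F_j(\xi)+F_j(\xi^i)-2\langle f,u_jg_ix(\xi)\rangle .$$
So (3) is equivalent to the first line of (8) together with $2\langle f,u_jg_ic\rangle\equiv0$ for all $i,j$ and all $c\in C$. By linearity, $c$ may range over $\Gamma$ instead.

We have $\Gamma=\sum_kg_kR$. The inclusion $\supseteq$ follows from (5). The other follows by induction from $c\oplus g_i=(1-2g_i)c+g_i$. Lemma 7 gives $R=\mathbb Z\mathcal S+2R$, and iterating gives $R=\mathbb Z\mathcal S+MR$. It therefore suffices to take $c=g_k\gamma$ with $\gamma\in\mathcal S$. ∎

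The bracket in (8) is an affine function of the entries of $Q$, and it is multiplied by $M/2$. These entries can thus be treated as integer unknowns whose parity alone matters. So (8) is an instance of $\mathcal{DCP}$ of polynomial size, with $M\le2n$.

### 3.4 Computing the System in $\mathsf{LOGSPACE}$

For arbitrary graphs $G,H$, the construction is as follows. To *reject* means to output the congruence $0\equiv1$.

1. Reject if the partitions into components differ. Otherwise, perform the next steps on each component with at least three vertices.
2. Compute $L_G(A)_v$ and $L_H(A)_v$ for every vertex $v$ and each of its test sets $A$. Reject if two corresponding dimensions differ.
3. If $P=\emptyset$, test local equivalence by (4), and reject if the test fails.
4. If $P\neq\emptyset$, output (8), with new unknowns for this component.

Scale all congruences to the modulus $M=2^{\lfloor\log_2n\rfloor+1}$, where $n$ now counts all vertices. Pad with zero rows and columns so that the dimensions depend only on $n$. By Lemmas 1, 2, 4, 5 and 8, the resulting system is solvable exactly when $G$ and $H$ are LU-equivalent.

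Membership in $L_G(A)_v$ is the solvability of a binary linear system. The construction therefore runs in logspace with a $\oplus\mathsf L$ oracle.

The oracle can be absorbed into the output. Each bit $\beta$ of each coefficient is a $\oplus\mathsf L$ predicate. It is thus the parity of the number $N$ of source-to-sink paths in a logspace-computable acyclic digraph. Joining $M$ copies in series gives $N^M$ paths, and $N^M\equiv\beta\pmod M$ because $M$ is a power of two.

To express $\beta z$ for an unknown $z$, introduce one unknown for each node of the joined digraph. Equate the source with $z$, and every other node with the sum of its predecessors. The sink is then forced to equal $\beta z$ modulo $M$. Constant terms are handled by an unknown fixed to $1$. Expanding every coefficient in binary in this way gives a logspace many-one reduction from $\mathcal{LUP}$ to $\mathcal{DCP}$.

### 3.5 Solving the System

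Mulmuley [18] used diagonal weights to compute ranks over arbitrary fields. The same weights also detect the index of a lattice.

**Lemma 9.** *Suppose the columns of an integer $m\times N$ matrix $E$ generate a subgroup of finite index $\delta$ in $\mathbb Z^m$. Let $T=\operatorname{diag}(t,t^2,\dots,t^N)$. Then the greatest common divisor of the coefficients of $\det(ETE^{\mathsf T})$ is $\delta^2$.*

*Proof.* Write $E=BE'$, where the columns of $B$ form a basis of the subgroup. Then $|\det B|=\delta$, and the columns of $E'$ generate $\mathbb Z^m$. The Cauchy–Binet formula gives
$$\det(ETE^{\mathsf T})=\delta^2\sum_{|J|=m}(\det E'_J)^2\,t^{\sum_{j\in J}j}.$$
Fix a prime $p$. The sets $J$ with $p\nmid\det E'_J$ are the bases of a matroid of rank $m$. Its elements have distinct weights $1,\dots,N$, so its basis of minimum weight is unique. The sum is therefore nonzero modulo every prime. ∎

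The system $Ez\equiv b\pmod M$ is solvable exactly when the columns of $(E\mid MI)$ and of $(E\mid MI\mid b)$ generate subgroups of the same index. Both indices are powers of two. By Lemma 9, it suffices to compute two determinants over $\mathbb Z[t]$ and compare the largest powers of two dividing all their coefficients. This is an $\mathsf{NC}^2$ computation. Together with Section 3.4, it proves the main result.

**Theorem 10.** *$\mathcal{LUP}$ reduces to $\mathcal{DCP}$, and both problems are in $\mathsf{NC}^2$.*

## 4 Completeness of $\mathcal{LUP}$ and $\mathcal{LEP}$

We now encode congruences in graphs. As in the examples of Tsimakuridze and Gühne [22] and of Claudet and Perdrix [7], one graph is the incidence graph of a set system, and the other has extra edges on the ground set. The use of repeated qubits to force diagonal unitaries goes back to work on the LU–LC conjecture [14].

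### 4.1 Set-System Gadgets

Let $F$ be a graph on a set $W$. Let $\mathcal T$ be a family of nonempty subsets of $W$ that contains all singletons, with repetitions allowed.

Create three vertices for each member of $\mathcal T$, and identify each $w\in W$ with one vertex created for $\{w\}$. Join each remaining vertex to the elements of the set for which it was created. This defines $G$. Adding the edges of $F$ gives $H$.

For a family of integers $m=(m_S)$ indexed by the nonempty subsets of $W$, put
$$h_m(T)=\sum_{\emptyset\neq S\subseteq T}(-2)^{|S|-1}m_S .$$
Call $m$ *odd* if $\sum_{S\in E(F)}m_S$ is odd.

**Lemma 11.** *The graphs $G,H$ fail to be LU-equivalent if and only if some odd $m$ satisfies $h_m(T)=0$ for all $T\in\mathcal T$. They fail to be $\mathrm{LC}_\ell$-equivalent if and only if some odd $m$ satisfies $h_m(T)\equiv0\pmod{2^{\ell+1}}$ for all $T\in\mathcal T$.*

*Proof.* For $x\in\{0,1\}^W$, let $c(x)$ have the entry $\bigoplus_{w\in T}x_w$ at each vertex created for $T$. Hadamard gates outside $W$ turn the two graph states into
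$$\psi\propto\sum_x|c(x)\rangle,\qquad\psi'\propto\sum_x(-1)^{e_F(x)}|c(x)\rangle .$$

Let $v,v'$ be two vertices created for the same member. Both states are fixed by $Z_vZ_{v'}$. In either Lagrangian, a label supported on $\{v,v'\}$ has zero $x$-part, because this part is a word $c(x)$ that vanishes at the third copy. Neither graph has an isolated vertex. So Lemma 1 gives $U_vZU_v^\dagger=\pm Z$ for every $v$ and every local unitary $U$ with $U\psi\propto\psi'$.

Hence $U\propto\bigotimes_v\operatorname{diag}(1,\omega_v)X^{e_v}$. Comparing supports shows that $e$ is one of the words $c(x)$, and so $X^e\psi=\psi$. It follows that $G,H$ are LU-equivalent exactly when there are real numbers $\theta_T$ with
$$\sum_{T\in\mathcal T}\theta_T\bigoplus_{w\in T}x_w\equiv\tfrac12e_F(x)\pmod1\qquad\text{for all }x.\tag{9}$$

For $\mathrm{LC}_\ell$-equivalence, the condition is (9) with $2^{\ell+1}\theta_T\in\mathbb Z$. Sufficiency is clear. For necessity, put $\zeta=e^{i\pi/2^\ell}$. Up to phases, the allowed gates are unitary matrices over $\mathbb Z[\zeta,\frac12]$. So $\omega_v$ lies in this ring, and $\omega_v\overline{\omega_v}=1$. The unique prime of $\mathbb Z[\zeta]$ above $2$ is fixed by complex conjugation, so $\omega_v$ has valuation zero there. Thus $\omega_v$ is an algebraic integer whose conjugates all have modulus one. By Kronecker's theorem it is a root of unity in $\mathbb Q(\zeta)$, and hence a power of $\zeta$.

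Now expand
$$\bigoplus_{w\in T}x_w=\sum_{\emptyset\ne S\subseteq T}(-2)^{|S|-1}\prod_{w\in S}x_w .$$
A multilinear polynomial is integer-valued on $\{0,1\}^W$ exactly when its coefficients are integers. So (9) is equivalent to
$$(-2)^{|S|-1}\sum_{T\supseteq S}\theta_T\equiv\tfrac12\,\mathbf 1_{S\in E(F)}\pmod1\qquad\text{for all nonempty }S\subseteq W.$$

By the Smith normal form, a system $B\theta\equiv\beta\pmod1$ with integer $B$ has no real solution exactly when some integer row vector $m$ satisfies $mB=0$ and $m\beta\notin\mathbb Z$. This gives the first assertion. Adding the rows $2^{\ell+1}\theta_T\equiv0\pmod 1$ gives the second. ∎

### 4.2 Building Linear Systems

A *short system* in unknowns $y_0,\dots,y_N$ is a list of equations $\sum_ia_iy_i=0$, where the $a_i$ are nonnegative integers and $1\le\sum_ia_i\le3$.

The unknowns will be represented by the partial derivatives, at the origin, of an average of $h_m$. An equation will be imposed by making this average vanish at many points of a line. This forces its derivative along the line to be divisible by a high power of two.

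Given a short system and $r\ge1$, put $\kappa=2r+3$. Let $k$ be the least number of the form $2^e-1$ with $k\ge6\kappa$. All the binomial coefficients $\binom kj$ with $0\le j\le k$ are odd. Define a gadget as follows.

* $W$ is the disjoint union of blocks $W_0,\dots,W_N$, each of size $k$.
* $F$ consists of the complete graph on $W_0$.
* $\mathcal T$ contains the singletons. For each equation $a$ and each $\lambda\in\{1,\dots,\kappa\}$, it also contains every set $T$ with $|T\cap W_i|=2\lambda a_i$ for all $i$.

**Lemma 12.** *Let $G,H$ be the graphs of this gadget.*

1. *If the system has an integer solution with $y_0$ odd, then $G,H$ are not LU-equivalent.*
2. *If it has a solution modulo $2^\ell$ with $y_0$ odd, then $G,H$ are not $\mathrm{LC}_\ell$-equivalent.*
3. *If it has no solution modulo $2^r$ with $y_0$ odd, then $G,H$ are LU-equivalent.*

*Proof.* For the first two assertions, put $m_S=y_i$ if $S\subseteq W_i$ and $|S|\ge2$, and put $m_S=0$ otherwise. Then $m$ is odd, since $\binom k2y_0$ is odd, and $h_m$ vanishes on singletons. For even $s$ one has $\sum_{j\ge2}(-2)^{j-1}\binom sj=-s$. A set $T$ belonging to $(a,\lambda)$ therefore satisfies
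$$h_m(T)=-2\lambda\sum_ia_iy_i .$$
Both assertions now follow from Lemma 11.

For the third, suppose that $G,H$ are not LU-equivalent. Take an odd $m$ with $h_m=0$ on $\mathcal T$. In particular, $m_S=0$ for singletons $S$. Write $\mathbb Z_{(2)}$ for the ring of rationals with odd denominator.

We symmetrise in the manner of Minsky and Papert [17]. The average of $h_m(T)$ over all $T$ with $|T\cap W_i|=s_i$ is the value at $s$ of the polynomial
$$\bar h(s)=\sum_{S\neq\emptyset}(-2)^{|S|-1}m_S\prod_i\frac{\binom{s_i}{|S\cap W_i|}}{\binom{k}{|S\cap W_i|}}.\tag{10}$$

Let $y_i=\frac{\partial\bar h}{\partial s_i}(0)$. Only sets $S\subseteq W_i$ contribute to it, and the derivative of $\binom sj$ at zero is $(-1)^{j-1}/j$. Hence
$$y_i=\sum_{S\subseteq W_i,\ |S|\ge2}\frac{2^{|S|-1}}{|S|}\cdot\frac{m_S}{\binom k{|S|}} .$$
The number $2^{j-1}/j$ equals $1$ for $j=2$ and lies in $2\mathbb Z_{(2)}$ for $j\ge3$. So every $y_i$ lies in $\mathbb Z_{(2)}$, and $y_0\equiv\sum_{S\in E(F)}m_S\equiv1\pmod2$.

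Fix an equation $a$ and put $p(\lambda)=\bar h(2\lambda a)$. This polynomial vanishes at $0,1,\dots,\kappa$. With $\Delta$ denoting the forward difference, Newton's interpolation formula gives
$$2\sum_ia_iy_i=p'(0)=\sum_{j>\kappa}\frac{(-1)^{j-1}}{j}\,\Delta^jp(0).\tag{11}$$

The contribution of $S$ to $p$ has degree at most $|S|$, and at integers it takes values in $2^{|S|-1}\mathbb Z_{(2)}$. The operator $\Delta^j$ annihilates the contributions with $|S|<j$. Consequently $\Delta^jp(0)\in2^{j-1}\mathbb Z_{(2)}$.

The $2$-adic valuation of $j$ is at most $j/2$, and $j\ge2r+4$ in (11). Each term on the right of (11) therefore has valuation at least $j/2-1\ge r+1$. Thus $\sum_ia_iy_i\in2^r\mathbb Z_{(2)}$. Reducing the $y_i$ modulo $2^r$ gives a solution with $y_0$ odd. ∎

### 4.3 Computing the Graphs in $\mathsf{LOGSPACE}$

Take an instance $Ez\equiv b\pmod M$ of $\mathcal{DCP}$, with $M=2^r$ and entries reduced modulo $M$. By duality for finite abelian groups, it is unsolvable exactly when some row vector $w$ satisfies $wE\equiv0$ and $wb\not\equiv0$. Multiplying $w$ by a power of two, we may require $wb\equiv2^{r-1}$.

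Consider the homogeneous equations
$$wE+2^rw'=0,\qquad wb+2^{r-1}y_0=0\tag{12}$$
in the unknowns $w,w',y_0$. If the instance is unsolvable, (12) has an integer solution with $y_0$ odd. If the instance is solvable, (12) has no solution modulo $2^r$ with $y_0$ odd.

Since $M$ is written in unary, each equation of (12) can be written as a sum $v_1+\dots+v_p=0$ of polynomially many unknowns, with repetitions. Replace it by the following equations in new unknowns $s_j,s'_j$:
$$s_0=0,\qquad s_{j-1}+v_j+s'_j=0,\quad s'_j+s_j=0\quad(1\le j\le p),\qquad s_p=0.$$
The result is a short system. It has the same solutions in the original unknowns, both over $\mathbb Z$ and modulo $2^r$. By Lemma 12, its graphs are LU-equivalent exactly when the instance is solvable.

Each equation involves at most three blocks, and $k=O(\log M)$. A vertex is therefore described by logarithmically many bits. The vertices can be enumerated, and adjacency tested, in logspace. Together with Theorem 10, this gives the following.

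**Theorem 13.** *$\mathcal{LUP}$ and $\mathcal{DCP}$ are equivalent under logspace many-one reductions.*

A smaller gadget suffices for local equivalence. A binary system $Ez=b$ is unsolvable exactly when the homogeneous binary system $wE=0$, $wb+y_0=0$ has a solution with $y_0=1$. Rename the unknowns of the latter $y_0,\dots,y_N$, and give each $y_i$ a block $W_i$ of size two. Let $F$ have the single edge $W_0$. Let $\mathcal T$ consist of the singletons, the pairs meeting two blocks, and, for each nontrivial equation, the union of the blocks of its unknowns.

Apply Lemma 11 with $\ell=1$. Modulo $4$, sets $S$ of size at least three do not contribute to $h_m$. The singletons force $m_{\{w\}}\equiv0\pmod4$. The pairs force $m_S$ to be even whenever $S$ is a pair meeting two blocks. The remaining conditions say precisely that $y_i=m_{W_i}\bmod2$ solves the homogeneous system. Moreover, $m$ is odd exactly when $y_0=1$.

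So the two graphs are locally equivalent exactly when $Ez=b$ is solvable. They are computable in logspace, and (4) supplies the upper bound.

**Theorem 14.** *$\mathcal{LEP}$ is $\oplus\mathsf L$-complete under logspace many-one reductions.*

### 4.4 Further Observations

Let $\ell(n)$ be the least level such that any two LU-equivalent graphs on at most $n$ vertices are $\mathrm{LC}_{\ell(n)}$-equivalent. The upper bound $\ell(n)=O(\log n)$ is due to Claudet and Perdrix [8], and also follows from Lemma 5.

For a lower bound, consider the short system
$$2y_i+y_{i+1}=0\quad(0\le i<\ell),\qquad y_\ell=0.$$
It has a solution with $y_0$ odd modulo $2^\ell$, but none modulo $2^{\ell+1}$. Lemma 12 with $r=\ell+1$ gives the following.

**Corollary 15.** *For every $\ell\ge1$ there are two graphs on $2^{O(\ell)}$ vertices that are LU-equivalent but not $\mathrm{LC}_\ell$-equivalent. Hence $\ell(n)=\Theta(\log n)$.*

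The algorithm also applies to stabilizer codes. Wang [25, Eq. (3.7)] shows that two qubit stabilizer codes of equal dimension are LU-equivalent exactly when their vectorised projectors are. For a code with label space $S$, the vectorised projector is a stabilizer state on $2n$ qubits with Lagrangian
$$\{(\xi,\xi'):\xi\in S^\perp,\ \xi+\xi'\in S\}.$$

A stabilizer state is converted to a graph state as in [23]. Given a basis matrix $(B_x\mid B_z)$ of its Lagrangian, exchange the $x$- and $z$-columns of every qubit whose $x$-column depends on the earlier ones. The new $B_x$ is invertible. The off-diagonal part of $B_x^{-1}B_z$ is then the adjacency matrix of a local Clifford equivalent graph state.

These steps take a constant number of rounds of rank, nullspace and inverse computations over $\mathbb F_2$, all of which are in $\mathsf{NC}^2$ [18, 21]. Codes of different dimensions are rejected at once.

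**Corollary 16.** *LU-equivalence of two stabilizer codes on the same labelled qubits, given by stabilizer generators, is decidable in $\mathsf{NC}^2$.*

## 5 Conclusions

Whether two graph states have the same entanglement can be decided in depth $O(\log^2n)$, the same bound as for local equivalence. In particular, the problem is not $\mathsf P$-complete unless $\mathsf P=\mathsf{NC}^2$. The circuits have large polynomial size and do not improve the sequential bounds of [24, 25]. It would be useful to have a parallel algorithm whose total work is comparable to those bounds.

Theorems 13 and 14 also give a computational form to the comparison between the two equivalences. There is a logspace reduction from $\mathcal{LUP}$ to $\mathcal{LEP}$ if and only if $\mathcal{DCP}\in\oplus\mathsf L$. This last question no longer involves graphs or quantum states, and we leave it open.
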